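# Complete Conditional Type Structures beyond the Souslin Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito (2023) proves that a complete conditional type structure with Souslin type sets generates every finite-order conditional belief. We determine when the Souslin hypothesis can be relaxed. Fix a Souslin space of primitive uncertainty and countably many conditioning events, not all singletons. The result extends to co-analytic type sets if and only if all $\boldsymbol\Delta^1_2$ sets are Lebesgue measurable. It extends to separable metrizable type sets if and only if Lebesgue measure can be extended to every countable family of sets. It extends to all metrizable type sets if and only if Lebesgue measure can be extended to all sets. When the relevant statement fails, completeness guarantees only those beliefs which, at every order, allow for countably many beliefs of the co-player. In that case the first missing belief can occur at any prescribed order from the second on.

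**Keywords:** Conditional Probability Systems, Type Structures, Completeness, Finite Terminality, Extension of Measures.

## 1 Introduction

A type structure is *complete* (Brandenburger 2003) if every belief about the primitive uncertainty and the co-player's type is held by some type. It is *finitely terminal* if it generates all beliefs of all finite orders. Friedenberg (2010) shows that the first property implies the second when type sets are analytic. De Vito (2023, Theorem 1.(i)) proves the implication for Souslin type sets and for the conditional probability systems (CPSs) used in the analysis of sequential games (Battigalli and Siniscalchi 1999).

How much of the hypothesis on type sets is needed? We work in De Vito's framework, and we assume that some conditioning event has at least two elements. Theorem 1 says that completeness implies finite terminality:

(i) for all *co-analytic* structures if and only if every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable;

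(ii) for all *separable* structures if and only if Lebesgue measure can be extended to every countable family of subsets of $[0,1]$;

(iii) for *all* structures if and only if Lebesgue measure can be extended to all subsets of $[0,1]$.

All three statements fail in Gödel's constructible universe. So the usual axioms of set theory (ZFC), if consistent, do not even allow "Souslin" to be replaced by "co-analytic." On the other hand, the statement in (ii) is consistent relative to ZFC, so ZFC cannot produce a separable counterexample either.

Theorem 2 describes what happens when one of the statements fails. It identifies exactly which finite-order beliefs are still guaranteed by completeness. Every other belief is missing from some complete structure whose belief maps are continuous bijections. We also give a game with compact action sets and continuous payoffs in which such a failure reduces the prediction from all action profiles to a single one.

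The closest earlier work is Friedenberg and Keisler (2021). For ordinary probabilities, they obtain positive results for atomic beliefs, and they show that ZFC cannot prove that a complete structure generates all second-order beliefs. Proposition 1 below and our use of discrete type sets in the non-separable case adapt their ideas to CPSs. To our knowledge, the equivalences (i) and (ii), the "if" direction of (iii), and the co-analytic and separable counterexamples are new.

Zoble (2025, 2026) and the preprint *The Epistemic Representation Principle* relate epistemic characterizations to measurable uniformization. The latter also derives a measurability statement from a principle about co-analytic relations, much as our Lemma 2 does. These papers fix the canonical type structure and vary the complexity of the relation between strategies and beliefs. Here it is the type structure that varies.

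Our proofs have two main steps. The first (Lemma 3) shows that CPSs can be lifted along a map whenever ordinary probabilities can. The long version of De Vito (2023) notes that lifting each conditional probability separately may violate the chain rule, and it uses a measurable selection instead. Such a selection may not exist outside the Souslin case, so we lift a single dominating measure. The second step (Lemma 5) turns a failure of measure extension into a complete type structure. Lemmas 1 and 2 are measure theory of a familiar kind, and we claim no novelty for them.

## 2 Preliminaries

We work in ZFC. All spaces of states and types are metrizable and carry their Borel $\sigma$-algebras. We write $\lambda$ for Lebesgue measure on $[0,1]$ and $\mathcal N$ for the Baire space $\mathbb N^{\mathbb N}$. A non-empty space is **Souslin** if it is a continuous image of $\mathcal N$. A space is **co-analytic** if it is homeomorphic to the complement of an analytic subset of a Polish space. A set $E\subseteq[0,1]$ is $\boldsymbol\Delta^1_2$ if both $E$ and its complement are projections of co-analytic subsets of $[0,1]\times\mathcal N$. Allowing other Polish spaces in place of $\mathcal N$ gives the same class.

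The set $\Delta(X)$ of all Borel probability measures on $X$ carries the weak topology, which is generated by the sets $\{\mu:\mu(U)>r\}$ with $U$ open. The maps $\mu\mapsto\mu(E)$, for $E$ Borel, are Borel. If $X$ is separable, they generate the Borel $\sigma$-algebra of $\Delta(X)$. For a Borel map $f$, we let $\mathcal L_f(\mu)$ denote the image of $\mu$ under $f$.

We use the following standard facts (see Kechris 1995 and Bogachev 2007).

**(F1)** If $X$ is separable, the Borel $\sigma$-algebra of $X\times Y$ is the product $\sigma$-algebra.

**(F2)** Analytic and co-analytic sets are universally measurable. So every probability on a Souslin or co-analytic space is concentrated on a $\sigma$-compact set. If $C$ is a co-analytic subset of a Polish space $P$, then $\{\eta\in\Delta(P):\eta(C)=1\}$ is co-analytic (Bertsekas and Shreve 1978, Proposition 7.43).

**(F3)** Let $Z$ be Souslin and $\zeta\in\Delta(Z)$. There is a Borel map $e:[0,1]\to Z$ with $\mathcal L_e(\lambda)=\zeta$. If $\zeta$ is atomless, there is a Borel map $\varphi:Z\to[0,1]$ with $\mathcal L_\varphi(\zeta)=\lambda$. Every uncountable Souslin space carries an atomless probability.

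**(F4)** (Kondô's theorem.) Every co-analytic subset of a product of two Polish spaces contains a co-analytic graph of a function with the same projection on the first factor.

Throughout, $\Gamma$ stands for one of three classes of spaces. With each class we associate a statement $\mathsf M(\Gamma)$. Extensions are required to be countably additive.

| $\Gamma$ | $\mathsf M(\Gamma)$ |
|---|---|
| co-analytic | Every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable. |
| separable | For all $E_0,E_1,\ldots\subseteq[0,1]$, the measure $\lambda$ extends to a $\sigma$-algebra containing every $E_q$. |
| metrizable | The measure $\lambda$ extends to all subsets of $[0,1]$. |

All lemmas are proved in the Appendix.

**Lemma 1.** *Suppose that $\mathsf M(\Gamma)$ holds. If $Y\in\Gamma$, $Z$ is Souslin and $f:Y\to Z$ is a Borel surjection, then $\mathcal L_f:\Delta(Y)\to\Delta(Z)$ is surjective.*

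Call a set $G\subseteq[0,1]\times\mathcal N$ an **obstruction** if it projects onto $[0,1]$, but no Borel probability on the subspace $G$ has first marginal $\lambda$.

**Lemma 2.** *Let $\Gamma$ be the co-analytic or the separable class. If $\mathsf M(\Gamma)$ fails, then there is an obstruction in $\Gamma$.*

## 3 Conditional probability systems

Fix a Souslin space $S$ and a non-empty countable family $\mathcal B$ of non-empty Borel subsets of $S$, the **conditioning events**.

**Definition 1.** A **CPS** on $S\times Y$ is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B}$ of elements of $\Delta(S\times Y)$ such that $\mu(B\times Y|B)=1$ for all $B\in\mathcal B$, and
$$\mu\big(E\cap(B\times Y)\,|\,C\big)=\mu(B\times Y|C)\,\mu(E|B)\tag{3.1}$$
for all Borel sets $E$ and all $B\subseteq C$ in $\mathcal B$.

Equation (3.1) is the **chain rule**. The set $\Delta^{\mathcal B}(S\times Y)$ of CPSs is a subspace of $\Delta(S\times Y)^{\mathcal B}$. When $Y$ is a singleton we write $\Delta^{\mathcal B}(S)$. For $p\in\Delta^{\mathcal B}(S)$ and $\eta\in\Delta(Y)$, the array $p\otimes\eta:=(p(\cdot|B)\otimes\eta)_{B\in\mathcal B}$ is a CPS.

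A Borel map $f:Y\to Z$ induces a map
$$\overline{\mathcal L}_f:\Delta^{\mathcal B}(S\times Y)\to\Delta^{\mathcal B}(S\times Z),$$
which takes the image of each $\mu(\cdot|B)$ under $(\mathrm{Id}_S,f)$. This map is Borel if $Z$ is separable.

We borrow two results from De Vito (2023, Lemmas 1 and 3).

**(D1)** If $Y$ is Souslin, so is $\Delta^{\mathcal B}(S\times Y)$.

**(D2)** If $f$ is a Borel surjection between Souslin spaces, then $\overline{\mathcal L}_f$ is surjective.

The next lemma replaces (D2) for an arbitrary metrizable $Y$.

**Lemma 3.** *Let $Z$ be Souslin and let $f:Y\to Z$ be Borel. If $\mathcal L_f$ is surjective, then so is $\overline{\mathcal L}_f$.*

We also need to pass to subspaces which need not be measurable. Given $Y\subseteq Z$, say that $\nu\in\Delta^{\mathcal B}(S\times Z)$ is **carried by** $Y$ if $\nu(E|B)=0$ for every $B\in\mathcal B$ and every Borel set $E$ disjoint from $S\times Y$. If $Y$ is universally measurable, this means that the marginal on $Z$ of each $\nu(\cdot|B)$ gives $Y$ probability one.

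**Lemma 4.** *Let $\iota:Y\to Z$ be the inclusion of a subspace. Then $\overline{\mathcal L}_\iota$ is a homeomorphism from $\Delta^{\mathcal B}(S\times Y)$ onto the set of CPSs on $S\times Z$ that are carried by $Y$.*

## 4 Type structures and hierarchies of conditional beliefs

The players are $I=\{1,2\}$, and $j$ denotes the co-player of $i$. Our standing assumptions are:

- the space $S$ of primitive uncertainty is Souslin;
- each player $i$ has a non-empty countable family $\mathcal B_i$ of conditioning events;
- some event in $\mathcal B_1\cup\mathcal B_2$ has at least two elements.

The first two are De Vito's. Without the third, each player has only one hierarchy of beliefs.

Fix $\rho\in\Delta(S)$ that is positive on every conditioning event. Conditioning $\rho$ on the events in $\mathcal B_i$ gives a CPS $p_i\in\Delta^{\mathcal B_i}(S)$.

### 4.1 Type structures

**Definition 2.** A **type structure** $\mathcal T=(T_i,\beta_i)_{i\in I}$ consists of non-empty metrizable spaces $T_i$ and Borel **belief maps** $\beta_i:T_i\to\Delta^{\mathcal B_i}(S\times T_j)$. It is **complete** if both belief maps are surjective, and **continuous** if both are continuous. It is a **$\Gamma$-structure** if $T_1,T_2\in\Gamma$.

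A structure $(A_i,\alpha_i)_{i\in I}$ is a **substructure** of $\mathcal T$ if each $A_i$ is a subspace of $T_i$ and, for all $a\in A_i$, the CPS $\beta_i(a)$ is the image of $\alpha_i(a)$ under the inclusion of $A_j$ in $T_j$. The **one-point structure** has $A_i=\{*\}$ and $\alpha_i(*)=p_i\otimes\delta_*$.

### 4.2 From types to hierarchies

Let $H_i^0$ be a singleton and let $h_i^0:T_i\to H_i^0$ be the constant map. Recursively, set
$$H_i^{n+1}:=\Delta^{\mathcal B_i}(S\times H_j^n),\qquad h_i^{n+1}:=\overline{\mathcal L}_{h_j^n}\circ\beta_i .$$
Each $H_i^n$ is Souslin by (D1), and each $h_i^n$ is Borel. We say that $\mathcal T$ **generates** the elements of $h_i^n(T_i)$ and **omits** the other elements of $H_i^n$.

De Vito defines $H_i^n$ as a set of coherent $n$-tuples of CPSs. The last entry of such a tuple is arbitrary and determines the others, so the two descriptions are equivalent.

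**Remark 1.** By induction on $n$, the maps $h_i^n$ of a substructure of $\mathcal T$ are the restrictions of those of $\mathcal T$.

**Remark 2.** The set $H_i^1$ is uncountable for some $i$. Indeed, take distinct $s,s'\in B\in\mathcal B_i$. Conditioning the measures $\rho+\theta\delta_s+(1-\theta)\delta_{s'}$, for $\theta\in[0,1]$, yields distinct CPSs.

## 5 Finitely terminal type structures

**Definition 3.** A type structure is **$n$-terminal** if $h_i^m(T_i)=H_i^m$ for both players and all $m\le n$. It is **finitely terminal** if it is $n$-terminal for every $n$.

By Proposition 2.(i) of De Vito (2023), finite terminality is equivalent to generating every finite-order belief that is generated by some type structure.

Some beliefs require no hypothesis on type sets. Let $K_i^0:=H_i^0$, and let $K_i^{n+1}$ be the set of all $\mu\in H_i^{n+1}$ for which there is a countable set $D\subseteq K_j^n$ such that
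$$\mu(S\times D|B)=1\quad\text{for all }B\in\mathcal B_i.$$
We call the elements of $K_i^n$ **discrete**. Beliefs about $S$ are not restricted, so $K_i^1=H_i^1$.

**Proposition 1.** *Every complete type structure generates every discrete belief.*

*Proof.* The claim is trivial at order $0$. Assume it at order $n$, and let $\mu\in K_i^{n+1}$ have witness $D$. Choose $\sigma:H_j^n\to T_j$ that is constant outside $D$ and satisfies $h_j^n(\sigma(x))=x$ for $x\in D$. This map is Borel. By completeness, $\beta_i(t)=\overline{\mathcal L}_\sigma(\mu)$ for some $t\in T_i$. Since $h_j^n\circ\sigma$ is the identity on $D$, we have $h_i^{n+1}(t)=\mu$. ∎

## 6 Main results

The following theorems hold for every $(S,\mathcal B_1,\mathcal B_2)$ satisfying the standing assumptions, and for each of the three classes $\Gamma$.

**Theorem 1.** *Every complete $\Gamma$-structure is finitely terminal if and only if $\mathsf M(\Gamma)$ holds.*

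**Theorem 2.** *Suppose that $\mathsf M(\Gamma)$ fails.*

*(i) A finite-order belief is generated by every complete $\Gamma$-structure if and only if it is discrete. Each non-discrete belief is omitted by some complete $\Gamma$-structure whose belief maps are continuous bijections.*

*(ii) For every $n\ge1$, there is a complete and continuous $\Gamma$-structure that is $n$-terminal but not $(n+1)$-terminal.*

All our counterexamples come from the next lemma. It enlarges a given structure to a complete one while excluding a prescribed distribution of one player's beliefs.

**Lemma 5.** *Suppose that $\mathsf M(\Gamma)$ fails. Let $\mathcal A=(A_i,\alpha_i)_{i\in I}$ be a structure with Polish type sets. Fix $k\in I$, $n\ge1$ and a Borel map $\varphi:H_k^n\to[0,1]$ that is constant on $h_k^n(A_k)$. Then there is a complete $\Gamma$-structure $\mathcal T$ such that:*

*(a) $\mathcal A$ is a substructure of $\mathcal T$;*

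*(b) no $\eta\in\Delta(T_k)$ has image $\lambda$ under $\varphi\circ h_k^n$;*

*(c) if the maps $\alpha_i$ are continuous (resp. injective), then so are the maps $\beta_i$.*

*Proof of Theorem 2.(i).* In view of Proposition 1, it suffices to prove the second sentence. We use induction on the order. There is nothing to prove at order $1$.

Let $n\ge1$ and $\mu\in H_i^{n+1}\setminus K_i^{n+1}$. For $B\in\mathcal B_i$, let $\zeta_B$ be the marginal of $\mu(\cdot|B)$ on $H_j^n$. Let $D$ be the countable set of points that are atoms of some $\zeta_B$.

Suppose first that $D$ contains a non-discrete belief $x$. By the inductive hypothesis, some structure of the required kind omits $x$. In that structure, every generated belief in $H_i^{n+1}$ gives $S\times\{x\}$ probability zero, conditional on each $B$. So $\mu$ is omitted.

Otherwise $D\subseteq K_j^n$. As $\mu$ is not discrete, $\zeta_B(D)<1$ for some $B$. Let $\zeta$ be $\zeta_B$ conditioned on the complement of $D$. Then $\zeta$ is atomless, so (F3) gives $\varphi$ with $\mathcal L_\varphi(\zeta)=\lambda$. Apply Lemma 5 to $\varphi$, with $k=j$ and with $\mathcal A$ the one-point structure. The resulting belief maps are continuous bijections.

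Suppose that $h_i^{n+1}(t)=\mu$ for some $t$. Take the marginal of $\beta_i(t)(\cdot|B)$ on $T_j$ and condition it on $\{t_j:h_j^n(t_j)\notin D\}$. This measure has image $\zeta$ under $h_j^n$, which contradicts (b). ∎

*Proof of Theorem 2.(ii).* Let $A_i$ be the topological sum of $A_i^0:=\{*\}$ and of copies $A_i^1,\ldots,A_i^{n-1}$ of $\mathcal N$. Set $\alpha_i(*):=p_i\otimes\delta_*$. For $1\le m<n$, let $\alpha_i$ map $A_i^m$ continuously onto the set of CPSs on $S\times A_j$ carried by $A_j^{m-1}$. This is possible by (D1) and Lemma 4. The structure $\mathcal A$ is continuous, and induction using (D2) gives
$$h_i^m(A_i^m)=H_i^m\qquad(0\le m<n).\tag{6.1}$$

Define Borel sets $L_i^m\subseteq H_i^m$ by
$$L_i^1:=\{p_i\},\qquad L_i^{m+1}:=\{\mu:\mu(S\times L_j^m|B)=1\text{ for all }B\in\mathcal B_i\}.$$
The belief of a type in $A_i^l$ is carried by $A_j^{\max(l-1,0)}$. By induction on $m$, it follows that $h_i^m(A_i^l)\subseteq L_i^m$ whenever $l<m$. In particular, $h_i^n(A_i)\subseteq L_i^n$.

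The map $x\mapsto p_i\otimes\delta_x$ injects $H_j^m\setminus L_j^m$ into $H_i^{m+1}\setminus L_i^{m+1}$. So, by Remark 2, $H_k^n\setminus L_k^n$ is uncountable for some $k$. By (F3), this set carries an atomless probability $\zeta$, and there is a Borel map $\varphi:H_k^n\to[0,1]$ with $\mathcal L_\varphi(\zeta)=\lambda$. Since $\zeta(L_k^n)=0$, we may take $\varphi=0$ on $L_k^n$. Lemma 5 now yields a complete and continuous $\Gamma$-structure $\mathcal T$.

Let $1\le m\le n$. By (6.1), (D2) and Remark 1, every element of $H_i^m$ is the image under $\overline{\mathcal L}_{h_j^{m-1}}$ of a CPS on $S\times A_j^{m-1}$, hence of a CPS on $S\times T_j$. By completeness, $\mathcal T$ is $n$-terminal. But for $i\ne k$, property (b) implies that $\mathcal T$ omits $p_i\otimes\zeta\in H_i^{n+1}$. ∎

*Proof of Theorem 1.* The "only if" direction follows from Theorem 2.(ii). Conversely, assume $\mathsf M(\Gamma)$ and let $\mathcal T$ be a complete $\Gamma$-structure. The maps $h_i^0$ are surjective. If $h_j^n$ is surjective, then so is $\mathcal L_{h_j^n}$ by Lemma 1, and so is $\overline{\mathcal L}_{h_j^n}$ by Lemma 3. Since $\beta_i$ is surjective, so is $h_i^{n+1}=\overline{\mathcal L}_{h_j^n}\circ\beta_i$. ∎

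We close with four comments.

**The three statements.** By Theorem 1,
$$\mathsf M(\text{metrizable})\Rightarrow\mathsf M(\text{separable})\Rightarrow\mathsf M(\text{co-analytic}).$$
Their set-theoretic status is known.

- $\mathsf M(\text{co-analytic})$ fails in the constructible universe (see Jech 2003, Chapter 25). It holds under Martin's Axiom together with the negation of the Continuum Hypothesis (Martin and Solovay 1970).
- $\mathsf M(\text{separable})$ fails under the Continuum Hypothesis (Banach and Kuratowski 1929), and the same argument refutes it under Martin's Axiom. It is consistent with ZFC if ZFC is consistent (Carlson 1984).
- $\mathsf M(\text{metrizable})$ is equiconsistent with the existence of a measurable cardinal (Solovay 1971).

Thus, if ZFC is consistent, the co-analytic and separable versions of De Vito's theorem are independent of ZFC. The version for all metrizable type sets has exactly the consistency strength of a measurable cardinal.

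**Bijections and homeomorphisms.** For separable structures, the continuous bijections of Theorem 2.(i) cannot be improved to Borel isomorphisms. Indeed, if $\beta_i^{-1}$ is Borel and $\sigma$ is a Borel right inverse of $h_j^n$, then $\beta_i^{-1}\circ\overline{\mathcal L}_\sigma$ is a Borel right inverse of $h_i^{n+1}$. By induction, the structure would be finitely terminal.

**Beliefs about belief revision.** The failure may be invisible in the players' initial beliefs. Let $S=\{a,b,c\}$ and $\mathcal B_1=\mathcal B_2=\{S,\{b,c\}\}$. Start from the canonical structure for ordinary probabilities on $S$ (Mertens and Zamir 1985), whose type sets are compact. Turn it into a conditional structure $\mathcal A$ by updating on $\{b,c\}$ with Bayes' rule where possible, and using a fixed point mass with first coordinate $b$ otherwise. On $H_2^1$, define
$$\varphi(\mu):=\begin{cases}\mu(\{c\}\,|\,\{b,c\})&\text{if }\mu(\{a\}|S)=1,\\0&\text{otherwise.}\end{cases}$$
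Then $\varphi$ vanishes on $h_2^1(A_2)$.

If $\mathsf M(\Gamma)$ fails, Lemma 5 gives a complete $\Gamma$-structure that contains $\mathcal A$. So it generates every infinite hierarchy of initial beliefs. Yet it omits the following second-order belief of player 1: player 2 is initially certain of $a$, and the probability that player 2 would give to $c$ if surprised is uniformly distributed.

**Behavior.** Consider a game with compact metrizable action sets $S_i$ and continuous payoffs $u_i$. Let $S=S_1\times S_2$ and $\mathcal B_i=\{S\}$, so that beliefs are ordinary probabilities. Given a type structure, let $R_i^0:=S_i\times T_i$. Let $R_i^1$ be the set of pairs $(s_i,t_i)$ such that $s_i$ is a best reply to the marginal of $\beta_i(t_i)$ on $S_j$. For $m\ge1$, let
$$R_i^{m+1}:=\{(s_i,t_i)\in R_i^m:\beta_i(t_i)(S_i\times R_j^m)=1\}.$$
These sets are Borel. The projection $P^m$ of $R_1^m\times R_2^m$ on $S$ is the set of profiles consistent with rationality and $(m-1)$-th order belief in rationality.

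**Proposition 2.** *There is a game with compact action sets and continuous payoffs such that, for each $\Gamma$:*

*(i) if $\mathsf M(\Gamma)$ holds, then $P^m=S$ for all $m$ in every complete $\Gamma$-structure;*

*(ii) if $\mathsf M(\Gamma)$ fails, then in some complete and continuous $\Gamma$-structure $P^m$ is a singleton for all $m\ge4$.*

*Proof.* Let $S_2:=[0,1]$. Let $S_1$ consist of $\{0\}\cup\{\pm1/q:q=1,2,\ldots\}$ and an isolated point $\mathit{in}$. Set
$$u_1(\mathit{in},x)=u_1(0,x)=0,\qquad u_1\Big(\pm\frac1q,x\Big)=\pm\frac1q\Big(x^q-\frac1{q+1}\Big),$$
$$u_2(s_1,x)=-\big(x-\mathbf 1_{\{s_1=\mathit{in}\}}\big)^2 .$$
Every action of player 1 is a best reply to $\lambda$. The action $\mathit{in}$ is a best reply only to beliefs with the same moments as $\lambda$, hence only to $\lambda$. The unique best reply of player 2 is the probability he gives to $\mathit{in}$. So every action of either player is a best reply to some belief.

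(i) Suppose that $R_j^m$ projects onto $S_j$, as it does for $m=0$. Let $s_i$ be a best reply to $\zeta\in\Delta(S_j)$. The space $R_j^m$ belongs to $\Gamma$, so Lemma 1 gives $\eta\in\Delta(R_j^m)$ with marginal $\zeta$. By completeness, some type $t_i$ has belief $\delta_{s_i}\otimes\eta$. Then $(s_i,t_i)\in R_i^{m+1}$, and the claim follows by induction.

(ii) Apply Lemma 5 to the one-point structure, with $k=2$, $n=1$ and $\varphi(\mu):=\mu(\{\mathit{in}\}\times S_2)$. Suppose that $(\mathit{in},t_1)\in R_1^2$. Under $\beta_1(t_1)$, the action of player 2 has distribution $\lambda$ and almost surely equals $\varphi(h_2^1(t_2))$. This contradicts (b).

So $\mathit{in}$ is not played in $R_1^2$. Hence only $0$ is played in $R_2^3$. Hence only $-1$, the unique best reply to $0$, is played in $R_1^4$. Finally, $(-1,0)$ is a Nash equilibrium, so completeness and induction with point-mass beliefs give $(-1,0)\in P^m$ for all $m$. ∎

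## Appendix A: Proofs of Lemmas 1–4

**Proof of Lemma 1.** Fix $\zeta\in\Delta(Z)$ and take $e$ as in (F3). It suffices to find a map $g:[0,1]\to Y$ with $f\circ g=e$ that is measurable with respect to some extension $\lambda'$ of $\lambda$. The image $\eta$ of $\lambda'$ under $g$ then satisfies $\mathcal L_f(\eta)=\mathcal L_e(\lambda)=\zeta$.

Since $f$ is surjective, there is a map $g$ with $f\circ g=e$. In the metrizable case, extend $\lambda$ to all sets. In the separable case, extend it to the sets $g^{-1}(U)$, where $U$ ranges over a countable base of $Y$.

In the co-analytic case, $g$ must be chosen with more care. Regard $Y$ as a co-analytic subset of a Polish space $P$, and $Z$ as a subset of a Polish space $Q$. Extend $f$ to a Borel map $\hat f:P\to Q$ (Kechris 1995, Theorem 12.2). The set
$$\{(r,y)\in[0,1]\times Y:\hat f(y)=e(r)\}$$
is co-analytic and projects onto $[0,1]$. By (F4), it contains a co-analytic graph of a map $g:[0,1]\to Y$. For Borel $E\subseteq P$, both $g^{-1}(E)$ and $g^{-1}(P\setminus E)$ are projections of co-analytic sets. So $g^{-1}(E)$ is $\boldsymbol\Delta^1_2$, and $g$ is Lebesgue measurable. ∎

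**Proof of Lemma 2.** *Separable case.* Let $E_0,E_1,\ldots$ admit no extension of $\lambda$. Let $G$ be the graph of the map $r\mapsto(\mathbf 1_{E_q}(r))_{q\in\mathbb N}$. The projection $G\to[0,1]$ is a bijection. It takes the Borel sets of $G$ to a $\sigma$-algebra containing the Borel sets of $[0,1]$ and every $E_q$. It would therefore take a probability on $G$ with marginal $\lambda$ to an extension of the forbidden kind.

*Co-analytic case.* Let $E$ be a non-measurable $\boldsymbol\Delta^1_2$ set. Write $E$ and its complement as the projections of co-analytic sets $C_0,C_1\subseteq[0,1]\times\mathcal N$. After prefixing a digit, we may assume that $z(0)=l$ for all $(r,z)\in C_l$. The set $G:=C_0\cup C_1$ is co-analytic and projects onto $[0,1]$.

Suppose that $\eta\in\Delta(G)$ has marginal $\lambda$. By (F2), $\eta$ is concentrated on a $\sigma$-compact set $F\subseteq G$. The sets $F\cap C_l=F\cap\{z(0)=l\}$ are $\sigma$-compact. Their projections are Borel subsets of $E$ and of its complement, and the union of these projections has Lebesgue measure one. So $E$ is measurable, a contradiction. ∎

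**Proof of Lemma 3.** Fix $\nu\in\Delta^{\mathcal B}(S\times Z)$. Choose weights $w_B>0$ summing to one, and let $\bar\nu:=\sum_Bw_B\,\nu(\cdot|B)$.

We first lift $\bar\nu$. Let $\zeta$ be its marginal on $Z$. By (F2), its marginal on $S$ is concentrated on a standard Borel subspace. So there is a probability kernel $\kappa$ from $Z$ to $S$ with $\bar\nu(ds,dz)=\kappa(z,ds)\,\zeta(dz)$. Choose $\eta\in\Delta(Y)$ with $\mathcal L_f(\eta)=\zeta$, and set
$$\bar\mu(ds,dy):=\kappa(f(y),ds)\,\eta(dy).$$
By (F1), this is a Borel probability on $S\times Y$. Its image under $F:=(\mathrm{Id}_S,f)$ is $\bar\nu$.

Let $d_B$ be a Borel density of $\nu(\cdot|B)$ with respect to $\bar\nu$. Define $\mu(\cdot|B)$ as the measure with density $d_B\circ F$ with respect to $\bar\mu$. Its image under $F$ is $\nu(\cdot|B)$. In particular, it is a probability concentrated on $B\times Y$.

Now let $B\subseteq C$ and $c:=\nu(B\times Z|C)=\mu(B\times Y|C)$. The chain rule for $\nu$ says that
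$$\mathbf 1_{B\times Z}\,d_C=c\,d_B\qquad\bar\nu\text{-almost everywhere.}$$
Composing with $F$ gives $\mathbf 1_{B\times Y}\,(d_C\circ F)=c\,(d_B\circ F)$, $\bar\mu$-almost everywhere. This is the chain rule for $\mu$. So $\mu$ is a CPS with $\overline{\mathcal L}_f(\mu)=\nu$. ∎

**Proof of Lemma 4.** The Borel (resp. open) subsets of $S\times Y$ are the traces of the Borel (resp. open) subsets of $S\times Z$. The equation $\nu=\overline{\mathcal L}_\iota(\mu)$ means that
$$\mu\big(E\cap(S\times Y)\,|\,B\big)=\nu(E|B)\quad\text{for all Borel }E\text{ and all }B.\tag{A.1}$$
So $\overline{\mathcal L}_\iota$ is injective, and its values are carried by $Y$.

Conversely, let $\nu$ be carried by $Y$. Borel sets with the same trace differ by a null set, and Borel sets with disjoint traces meet in a null set. Hence (A.1) defines probabilities $\mu(\cdot|B)$. They inherit the conditions of Definition 1 from $\nu$. Finally, (A.1) for open $E$ shows that the bijection matches the generating open sets of the two topologies. ∎

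## Appendix B: Proof of Lemma 5

### B.1 The co-analytic and separable cases

Fix an obstruction $G\in\Gamma$, as given by Lemma 2.

*Step 1: a Polish structure with labelled types.* Let $\Omega_i$ be the topological sum of $A_i$ and a copy $\mathcal N_i$ of $\mathcal N$. By (D1), there is a continuous surjection
$$(\gamma_i,\tau_i):\mathcal N_i\to\Delta^{\mathcal B_i}(S\times\Omega_j)\times\mathcal N .$$
This is the construction of Brandenburger, Friedenberg and Keisler (2008), also used by De Vito, with a label $\tau_i$ added. For $a\in A_i$, let $\gamma_i(a)$ be the image of $\alpha_i(a)$ under the inclusion of $A_j$ in $\Omega_j$. Then $(\Omega_i,\gamma_i)_{i\in I}$ is a type structure, and it is continuous if $\mathcal A$ is. Denote its $m$-th order maps by $g_i^m$.

*Step 2: tying labels to beliefs.* For $i\ne k$, let
$$V_i:=\{\omega\in\mathcal N_i:\gamma_i(\omega)\notin\gamma_i(A_i)\}.$$
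For player $k$, let
$$V_k:=\big\{\omega\in\mathcal N_k:\gamma_k(\omega)\notin\gamma_k(A_k)\text{ and }\big(\varphi(g_k^n(\omega)),\tau_k(\omega)\big)\in G\big\}.$$

For both players, $\gamma_i(V_i)$ is the complement of $\gamma_i(A_i)$. This is clear for $i\neq k$. For player $k$, take a CPS $\nu\notin\gamma_k(A_k)$. All types with belief $\nu$ have the same $n$-th order belief, say $x$. Choose $z$ with $(\varphi(x),z)\in G$. Any $\omega\in\mathcal N_k$ with $(\gamma_k(\omega),\tau_k(\omega))=(\nu,z)$ belongs to $V_k$.

Choose $V_i'\subseteq V_i$ on which $\gamma_i$ is injective and such that $\gamma_i(V_i')=\gamma_i(V_i)$. Set $W_i:=A_i\cup V_i'$. Then
$$\gamma_i(W_i)=\Delta^{\mathcal B_i}(S\times\Omega_j),\tag{B.1}$$
and $\gamma_i$ is injective on $W_i$ if $\alpha_i$ is injective.

If $G$ is co-analytic, then $W_i$ can be chosen co-analytic. Indeed, $\gamma_i^{-1}(\gamma_i(A_i))$ is the projection of a Borel subset of $\Omega_i\times A_i$, so $V_i$ is co-analytic. Embed $\Delta^{\mathcal B_i}(S\times\Omega_j)$ in a Polish space $Q$. Apply (F4) to the co-analytic set $\{(\gamma_i(\omega),\omega):\omega\in V_i\}\subseteq Q\times\mathcal N_i$ to obtain a graph $U$. Then take $V_i':=\{\omega:(\gamma_i(\omega),\omega)\in U\}$.

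*Step 3: the type sets.* We make the restriction to $W_1,W_2$ commonly believed, as Brandenburger and Dekel (1993) do for coherence. Here the restriction need not be measurable. For a pair $Y=(Y_1,Y_2)$ with $Y_i\subseteq\Omega_i$, let
$$\Phi_i(Y):=\{\omega\in W_i:\gamma_i(\omega)\text{ is carried by }Y_j\}.$$
The operator $\Phi=(\Phi_1,\Phi_2)$ is monotone for componentwise inclusion. Let $T=(T_1,T_2)$ be the union of all pairs $Y$ with $Y\subseteq\Phi(Y)$. By the Knaster–Tarski theorem, $T=\Phi(T)$. The pair $(A_1,A_2)$ is one such $Y$, so $A_i\subseteq T_i$.

Give $T_i$ the subspace topology, which is separable and metrizable. For $t\in T_i$, the CPS $\gamma_i(t)$ is carried by $T_j$. By Lemma 4, it is the image of a unique $\beta_i(t)\in\Delta^{\mathcal B_i}(S\times T_j)$. The same lemma shows that $\beta_i$ is Borel, and that it is continuous (resp. injective) if the restriction of $\gamma_i$ to $W_i$ is. So $\mathcal T:=(T_i,\beta_i)_{i\in I}$ is a substructure of $(\Omega_i,\gamma_i)_{i\in I}$ which satisfies (a) and (c).

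*Step 4: completeness.* Let $\mu\in\Delta^{\mathcal B_i}(S\times T_j)$, and let $\nu$ be its image on $S\times\Omega_j$. By (B.1), $\nu=\gamma_i(\omega)$ for some $\omega\in W_i$. Since $\nu$ is carried by $T_j$, we have $\omega\in\Phi_i(T)=T_i$ and $\beta_i(\omega)=\mu$.

*Step 5: property (b).* Suppose that $\eta\in\Delta(T_k)$ has image $\lambda$ under $\varphi\circ h_k^n$. This map is constant on the clopen set $A_k$, so $\eta(A_k)=0$. By Remark 1 and the inclusion $T_k\setminus A_k\subseteq V_k$, the map
$$t\mapsto\big(\varphi(h_k^n(t)),\tau_k(t)\big)$$
is a Borel map from $T_k\setminus A_k$ into $G$. The image of $\eta$ under this map is a probability on $G$ with first marginal $\lambda$. This is impossible, as $G$ is an obstruction. The separable case is now proved.

*Step 6: the type sets are co-analytic if the sets $W_i$ are.* Let $Y^0:=(\Omega_1,\Omega_2)$ and $Y^{m+1}:=\Phi(Y^m)$. By monotonicity, this sequence decreases and each term contains $T$.

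Suppose that $Y_j^m$ is co-analytic. Then $Y_i^{m+1}$ consists of those $\omega\in W_i$ such that, for each $B\in\mathcal B_i$, the marginal of $\gamma_i(\omega)(\cdot|B)$ on $\Omega_j$ gives $Y_j^m$ probability one. These marginals are Borel functions of $\omega$, and $\mathcal B_i$ is countable. So $Y_i^{m+1}$ is co-analytic by (F2).

It follows that the sets $Y_i^\infty:=\bigcap_mY_i^m$ are co-analytic. If $\omega\in Y_i^\infty$, each of the above marginals gives probability one to every $Y_j^m$, hence to $Y_j^\infty$. So $Y^\infty\subseteq\Phi(Y^\infty)$, which gives $Y^\infty\subseteq T$. Therefore $T=Y^\infty$. ∎

### B.2 The metrizable case

Let $\mathfrak c$ be the cardinality of the continuum. We first check that every probability $\eta$ defined on all subsets of $[0,1]$ is concentrated on a countable set. If not, we may condition on the complement of the points of positive mass, and so assume that $\eta$ vanishes on points. Then $r\mapsto\eta([0,r])$ is continuous. The image of $\eta$ under this map extends $\lambda$ to all sets, contrary to the failure of $\mathsf M(\Gamma)$.

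Let $T_i$ be the topological sum of $A_i$ and a discrete space $D_i$ of cardinality $\mathfrak c$. For $a\in A_i$, define $\beta_i(a)$ as required by (a).

By the first paragraph and countability of $\mathcal B_i$, every CPS on $S\times T_j$ is carried by $A_j\cup C$ for some countable $C\subseteq D_j$. There are $\mathfrak c$ such sets $C$. By (D1) and Lemma 4, each $A_j\cup C$ carries at most $\mathfrak c$ CPSs. Moreover, the CPSs $p_i\otimes\delta_d$ with $d\in D_j$ lie outside $\beta_i(A_i)$. So the complement of $\beta_i(A_i)$ has cardinality exactly $\mathfrak c$. Let $\beta_i$ map $D_i$ bijectively onto this complement.

Since $D_i$ is discrete, this defines a complete type structure satisfying (a) and (c). Every $\eta\in\Delta(T_k)$ is concentrated on the union of $A_k$ and a countable set. On that union $\varphi\circ h_k^n$ takes countably many values, which gives (b). ∎
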